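# Optimal Step-like Approximation in Multistage Average Randomized Spectral Risk Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multistage spectral risk models are solved by replacing each risk spectrum with a step function, that is, with a mixture of $J$ conditional values-at-risk (CVaRs). In this paper, we ask how large $J$ must be when there are $T$ stages. For Lipschitz spectra and total costs in $[0,1]$, the error bound of Wu, Xu and Zheng [1] is of order $T/J$. We determine the worst-case error exactly: it is a total variation distance between two explicit product distributions. We then show that accuracy $\varepsilon$ requires, up to absolute constants,
$$\min\{M^{1/2}T^{1/4}\varepsilon^{-1/2},\ T^{1/2}\varepsilon^{-1}\}$$
CVaRs per stage, where $M$ bounds a logarithmic moment of the spectrum. For each fixed spectrum with $M<\infty$, the least possible error tends to $2\Phi(\kappa x)-1$ as $\sqrt T/J^2\to x$. Here $\Phi$ is the normal distribution function and $\kappa$ is given by a one-dimensional variational problem. Equally spaced breakpoints can require order $T^{1/3}$ steps. The upper bounds extend to the distributionally preference robust model.

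## 1 Introduction

A spectral risk measure (SRM), due to Acerbi [2], averages the quantiles of a random loss against a non-decreasing weight called the risk spectrum. Guigues and Römisch [3] and Philpott et al. [4] use SRMs in multistage linear programs. Li et al. [5] allow the spectrum to depend on a random preference parameter and average over it, which gives the average randomized SRM (ARSRM). Wu et al. [1] nest ARSRMs over time to obtain a multistage model (MARSRM) and its distributionally robust counterpart (DR-MARSRM).

The algorithms in [1] work with step-like spectra, and each CVaR term adds to the work in every stage subproblem. Randomization produces spectra which are not step-like, for instance when the confidence level of a CVaR has a density. The number of steps needed is therefore a basic measure of the size of the model.

In the static case, step-like approximation is studied by Wang and Xu [6] and Li et al. [5], and approximation by quadrature is studied by Kouri [7]. Ren et al. [8] give a recent bound of order $1/J$ for bounded spectra. For nested models, the bound we know is [1, Theorem 4.3], which adds up the errors of the individual stages. For $L$-Lipschitz spectra, $J$ equal steps and non-negative stage costs with sum at most one, it equals $LT/J$. It thus calls for a number of CVaRs proportional to the horizon.

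In this paper, we show that the correct order is the fourth root of the horizon. The main contributions are as follows.

- **Exact error.** For any two sequences of spectra, we give a formula for the largest possible difference between the optimal values (Theorem 3.1). It is approached by stagewise independent linear programs with two state variables. The proof also gives a bound of order $\sqrt T$ for DR-MARSRM (Proposition 3.1).
- **Optimal number of steps.** We find the minimax number of steps up to absolute constants, jointly in the horizon, the accuracy and the size of the spectrum (Theorem 4.1). For a fixed spectrum we find the exact leading constant (Theorem 4.2). The spectrum need not be continuous or bounded, and the approximation may vary from stage to stage.
- **Choice of breakpoints.** For Lipschitz spectra bounded away from zero, a single Chebyshev grid attains the order $T^{1/4}$ for all preference states. The uniform grid, which is used in the experiments of [1], has the exact order $T^{1/3}$ (Proposition 5.1).

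Nested risk measures have been compared with static ones by Xin and Shapiro [9] and by Iancu et al. [10]. The latter show that computing the best comparison factors on a given tree is NP-hard in general. Madan et al. [11] obtain continuous-time limits of iterated SRMs whose distortions are rescaled with the time step. Here both risk measures are nested and the true spectrum is not rescaled.

Several of our tools come from other fields. The concave envelope in Section 3 plays the role of a least favourable pair in the sense of Huber and Strassen [12]. The induction over stages follows the pattern of the composition theorems in differential privacy [13, 14], and Gaussian limits of compositions appear in [14]. The Hellinger inequalities and the normal limit of likelihood ratios are standard [15]. Counting linear pieces by the square root of the curvature is classical, see e.g. [16]. We prove the versions that we need.

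The rest of the paper has five sections. Section 2 sets up the models. Section 3 computes the error, and Section 4 minimizes it. Section 5 treats specific grids and spectra, and Section 6 concludes.

Throughout, $[T]=\{1,\dots,T\}$, $a_+=\max\{a,0\}$, $|I|$ is the length of an interval $I$, and $\|\cdot\|$ is the norm of $L^2[0,1]$. The variables $U,U_1,U_2,\dots$ are independent and uniform on $[0,1]$. The letters $c$ and $C$ denote positive absolute constants which may change from line to line.

## 2 Multistage Spectral Risk Models and Their Approximation

### 2.1 Spectra and Distortions

A *distortion* is a continuous non-decreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. For a bounded loss $X$, let $X^*(u)=F_X^{\leftarrow}(1-u)$ be its non-increasing quantile function, and set
$$\rho_g(X)=\int_0^1X^*(u)\,dg(u).$$
The conjugate distortion $\bar g(u)=1-g(1-u)$ satisfies
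$$\rho_{\bar g}(1-X)=1-\rho_g(X).\tag{2.1}$$

The SRM with spectrum $\sigma$ is $\rho_g$ with $g(u)=\int_{1-u}^1\sigma(z)\,dz$. Spectra thus correspond to the set $\mathscr G$ of concave distortions. Spectra with at most $J$ steps correspond to the subset $\mathscr G_J$ of distortions with at most $J$ linear pieces. For $h\in\mathscr G_J$, the measure $\rho_h$ is a convex combination of $J$ CVaRs, one of which is the expectation. Conversely, every convex combination of $J$ CVaRs comes from $\mathscr G_{J+1}$.

If the distortion $g_s\in\mathscr G$ depends on a preference parameter $s$ with distribution $Q$, then the ARSRM is $\rho_{g_Q}$, where $g_Q=\mathbb E_Q[g_s]\in\mathscr G$.

### 2.2 The Approximation Error

Consider a finite scenario tree with root at stage $0$ and leaves at stage $T$. Its branching and transition probabilities are arbitrary. Let $Z$ be a function on the leaves, and let $\mathbf g=(g_1,\dots,g_T)$ be distortions. Give each leaf the value $Z$. Give each node at stage $t-1$ the value $\rho_{g_t}(X)$, where $X$ is the value of a random child. The value of the root is the nested risk $R_{\mathbf g}(Z)$.

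A *problem* is a tree together with a non-empty set $\mathcal Z$ of functions from its leaves to $[0,1]$. These are the total costs of the feasible policies. The optimal value is
$$\vartheta(\mathbf g)=\inf_{Z\in\mathcal Z}R_{\mathbf g}(Z).$$
By monotonicity and translation equivariance, this includes the MARSRM model of [1], with $T$ counting the random stages. For total costs in another bounded interval, all errors below are multiplied by its length. DR-MARSRM is obtained by replacing $\rho_{g_t}$ with $\sup_{Q\in\mathcal Q_t}\rho_{g_{t,Q}}$, where $\mathcal Q_t$ is an ambiguity set.

**Definition 2.1.** The error $\mathcal E(\mathbf g,\mathbf h)$ is the supremum of $|\vartheta(\mathbf g)-\vartheta(\mathbf h)|$ over all problems. For $g\in\mathscr G$, the least error with $J$ steps is
$$\mathcal E_{T,J}(g)=\inf_{h_1,\dots,h_T\in\mathscr G_J}\mathcal E\big((g,\dots,g),\mathbf h\big).$$

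Since $\mathcal Z$ may be a singleton, $\mathcal E(\mathbf g,\mathbf h)$ is also the supremum of $|R_{\mathbf g}(Z)-R_{\mathbf h}(Z)|$ over all trees and all $0\le Z\le1$. In particular, a policy which is optimal for $\mathbf h$ is $2\mathcal E(\mathbf g,\mathbf h)$-optimal for $\mathbf g$.

## 3 Propagation of the Error over Stages

### 3.1 The Exact Error for MARSRM

We compare two distortions by plotting one against the other.

**Definition 3.1.** An *envelope* is a continuous concave function $\phi:[0,1]\to[0,1]$ with $\phi(1)=1$. For distortions $g$ and $h$, let
$$\phi_{g,h}(v)=\max\big\{w:(v,w)\in\operatorname{conv}\{(g(u),h(u)):u\in[0,1]\}\big\}.$$
For envelopes $\boldsymbol\phi=(\phi_1,\dots,\phi_T)$, let
$$\Delta(\boldsymbol\phi)=\mathbb E\,(1-\Lambda)_+,\qquad\text{where }\Lambda=\prod_{t\in[T]}\phi_t'(U_t).$$

Every envelope is non-decreasing and satisfies $\phi(v)\ge v$. The function $\phi_{g,h}$ is the least envelope with $h\le\phi\circ g$. The number $\Delta(\boldsymbol\phi)$ is the total variation distance between the uniform distribution on $[0,1]^T$ and the product of the distributions with distribution functions $\phi_t$.

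**Lemma 3.1.** (i) If $\psi_t\le\phi_t$ are envelopes for all $t$, then $\Delta(\boldsymbol\psi)\le\Delta(\boldsymbol\phi)$.

(ii) With $A=\prod_t\int_0^1\sqrt{\phi_t'}$, we have $1-A\le\Delta(\boldsymbol\phi)\le\sqrt{1-A^2}$.

**Proof.** (i) Since $\phi'$ is non-increasing, for every $a\ge0$,
$$\mathbb E\min\{a\phi'(U),1\}=\min_{v\in[0,1]}\{v+a(1-\phi(v))\}.$$
The right side decreases when $\phi$ increases. As $1-\Delta=\mathbb E\min\{\Lambda,1\}$, we may replace one factor at a time, conditioning on the others.

(ii) We have $A=\mathbb E\sqrt\Lambda\ge\mathbb E\min\{\Lambda,1\}=1-\Delta$. By the Cauchy–Schwarz inequality and $\mathbb E\Lambda\le1$,
$$A^2\le\mathbb E\min\{\Lambda,1\}\;\mathbb E\max\{\Lambda,1\}\le(1-\Delta)(1+\Delta).\qquad\square$$

The next lemma carries a family of linear inequalities through the recursion. The distortions need not be concave.

**Lemma 3.2.** Let $g_t,h_t$ be distortions, and let $\phi_t$ be envelopes with $h_t\le\phi_t\circ g_t$. Then $R_{\mathbf h}(Z)-R_{\mathbf g}(Z)\le\Delta(\boldsymbol\phi)$ for every tree and every $0\le Z\le1$.

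**Proof.** Let $m_t(a)=\mathbb E\min\{a\prod_{r>t}\phi_r'(U_r),1\}$. We show by backward induction that the values $X$ and $Y$ of a node at stage $t$, under $\mathbf g$ and $\mathbf h$ respectively, satisfy
$$X+a(1-Y)\ge m_t(a)\quad\text{for all }a\ge0.\tag{3.1}$$
At a leaf, this reads $Z+a(1-Z)\ge\min\{a,1\}$.

Suppose that (3.1) holds for the children of a node at stage $t-1$, and regard $X$ and $Y$ as random variables. Quantiles preserve the inequality $aY\le X+a-m_t(a)$. Hence
$$X^*(u)+a(1-Y^*(u))\ge m_t(a)\quad\text{for all }u\in(0,1),\ a\ge0.$$
Apart from finitely many points, $1-Y^*$ is a non-negative combination of indicators of intervals $(b,1]$. For each such interval,
$$\int_b^1dh_t=1-h_t(b)\ge1-\phi_t(g_t(b))=\int_b^1\phi_t'(g_t)\,dg_t.$$
Therefore
$$
\begin{aligned}
\rho_{g_t}(X)+a\big(1-\rho_{h_t}(Y)\big)&\ge\int_0^1\big[X^*+a\phi_t'(g_t)(1-Y^*)\big]\,dg_t\\
&\ge\int_0^1m_t\big(a\phi_t'(v)\big)\,dv=m_{t-1}(a).
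\end{aligned}\tag{3.2}
$$
This completes the induction. At the root, take $a=1$ and use $m_0(1)=1-\Delta(\boldsymbol\phi)$. $\square$

The next theorem shows that this bound cannot be improved.

**Theorem 3.1.** Let $g_t,h_t\in\mathscr G$, and put $\phi_t^+=\phi_{g_t,h_t}$ and $\phi_t^-=\phi_{\bar g_t,\bar h_t}$. Then
$$\mathcal E(\mathbf g,\mathbf h)=\max\{\Delta(\boldsymbol\phi^+),\Delta(\boldsymbol\phi^-)\}.\tag{3.3}$$
For every $K$, this value is attained up to $\sum_tg_t(1/K)$ by a multistage linear program with two state variables and stagewise independent data having $K$ equally likely outcomes per stage.

**Proof.** The inequality "$\le$" follows from Lemma 3.2 and (2.1). We construct a cost $Z$ with
$$R_{\mathbf h}(Z)-R_{\mathbf g}(Z)\ge\Delta(\boldsymbol\phi^+)-\sum_t\omega_t,$$
where $\omega_t$ is the largest increment of $g_t$ on the grid $\{i/K\}$. The construction does not use concavity, so it also applies to the conjugates. In both cases $\omega_t=g_t(1/K)$, which tends to zero as $K\to\infty$.

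*Discretization.* Let $\psi_t$ be the upper boundary of the convex hull of the points $(g_t(i/K),h_t(i/K))$, $i=0,\dots,K$. Rounding $u$ up to the grid gives $h_t(u)\le\psi_t(\min\{1,g_t(u)+\omega_t\})$. Thus $\phi_t^+$ lies below the envelope $\psi_t(\min\{1,\cdot+\omega_t\})$. With probability at least $1-\omega_t$, the derivative of this envelope at $U_t$ equals $\psi_t'(U_t+\omega_t\bmod1)$. By Lemma 3.1(i),
$$\Delta(\boldsymbol\phi^+)\le\Delta(\boldsymbol\psi)+\sum_t\omega_t.$$

*The cost.* For each $t$, choose grid points $0=u_0<\dots<u_n=1$ whose images are the successive corners of the upper side of the hull, from $(0,0)$ to $(1,1)$. For $u_{k-1}<i/K\le u_k$, set
$$\ell_t(i)=\frac{h_t(u_k)-h_t(u_{k-1})}{g_t(u_k)-g_t(u_{k-1})}\in[0,\infty].$$
This is non-increasing in $i$. Let $\xi_1,\dots,\xi_T$ be independent and uniform on $[K]$. Put $Z=0$ if all $\ell_t(\xi_t)$ are finite and their product is at most one, and put $Z=1$ otherwise. Then $Z$ is non-increasing in each $\xi_t$.

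On non-increasing functions of $\xi_t$, the measure $\rho_{g_t}$ is the average with weights $g_t(i/K)-g_t((i-1)/K)$. Such averaging preserves monotonicity in the other variables. Hence $R_{\mathbf g}(Z)=P_{\mathbf g}(Z=1)$, where $P_{\mathbf g}$ is the product of these weights, and similarly for $\mathbf h$. Under $P_{\mathbf g}$, the variable $\ell_t(\xi_t)$ has the distribution of $\psi_t'(U_t)$. Summing over the products of the intervals $(u_{k-1},u_k]$ gives
$$R_{\mathbf h}(Z)-R_{\mathbf g}(Z)=P_{\mathbf g}(Z=0)-P_{\mathbf h}(Z=0)=\Delta(\boldsymbol\psi).$$

*The linear program.* Start from $x_0=y_0=0$ and impose
$$x_t=Kx_{t-1}+\xi_t,\qquad y_t=K^2y_{t-1}+2K\xi_tx_{t-1}+\xi_t^2.$$
Then $y_t=x_t^2$, and the integer $x_T$ determines the whole history. At the last stage, add a variable $\lambda_n\ge0$ for each possible value $n$ of $x_T$, subject to
$$\sum_n\lambda_n\,(1,n,n^2)=(1,x_T,y_T).$$
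These constraints give $\sum_n\lambda_n(n-x_T)^2=0$, so $\lambda$ is the indicator of $x_T$. Taking the values of $Z$ as the cost coefficients of $\lambda$ yields the total cost $Z$. $\square$

**Remark 3.1.** On a tree with $K$ equally likely branches, $K$ steps always give zero error. The lower bounds of this paper therefore concern finely branching trees. The term $\sum_tg_t(1/K)$ does not involve $\mathbf h$, so for large $K$ they persist when $\mathbf h$ is chosen with knowledge of the tree.

**Example 3.1.** (i) Replacing $\lambda\mathbb E+(1-\lambda)\mathrm{CVaR}_\alpha$ by the same measure with weight $\lambda'$ gives an error equal to the total variation distance between $\mathrm{Bin}(T,\lambda\alpha)$ and $\mathrm{Bin}(T,\lambda'\alpha)$.

(ii) Replacing $\mathrm{CVaR}_\alpha$ by $\mathrm{CVaR}_{\alpha'}$ with $\alpha'>\alpha$ gives the error $1-\big(\frac{1-\alpha'}{1-\alpha}\big)^T$. Thus small errors can accumulate linearly.

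### 3.2 A Square-root Bound for MARSRM and DR-MARSRM

Linear accumulation is avoided if the approximation is more accurate where $g$ is close to $0$ or $1$. Let $\mathscr F$ be the set of continuous concave functions $f\not\equiv0$ on $[0,1]$ with $f(0)=f(1)=0$ and $\|f'\|<\infty$.

**Proposition 3.1.** Let $f\in\mathscr F$ and $\gamma\ge0$. Suppose that
$$|h_{t,s}-g_{t,s}|\le f\circ g_{t,s}+\gamma\tag{3.4}$$
for every stage $t$ and preference state $s$. Then, for every problem and any ambiguity sets, replacing $g_{t,s}$ with $h_{t,s}$ changes the optimal value of DR-MARSRM by at most
$$\sqrt{T\,(\|f'\|^2+3\gamma)}.$$
In particular, this holds for MARSRM.

**Proof.** By Jensen's inequality, (3.4) also holds for $h_{t,Q}$ and $g_{t,Q}$. Hence $h_{t,Q}\le\psi\circ g_{t,Q}$, where $\psi$ is the envelope
$$\psi(v)=\min\{1,v+f(v)+\gamma\}.$$
The conjugates satisfy the same inequality with $f(1-\cdot)$ in place of $f$. For each $Q$, inequality (3.2) reads
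$$a\rho_{h_{t,Q}}(Y)\le\rho_{g_{t,Q}}(X)+a-m_{t-1}(a).$$
It is preserved by taking the supremum over $Q$ on both sides. It is also preserved by taking the infimum, which is what conjugation requires. The error is therefore at most the larger of the two values of $\Delta(\psi,\dots,\psi)$.

Let $A_1=\int_0^1\sqrt{\psi'}$. By Lemma 3.1(ii), $\Delta^2\le2T(1-A_1)$, and
$$2(1-A_1)=\psi(0)+\int_0^1\big(1-\sqrt{\psi'}\big)^2.$$
Let $[1-d,1]$ be the set on which $\psi=1$. To its left the integrand is at most $f'^2$, and on it the integrand is one. Moreover,
$$d\le f(1-d)+\gamma\le\frac d2+\frac12\int_{1-d}^1f'^2+\gamma,$$
so that
$$d\le\int_{1-d}^1f'^2+2\gamma.\tag{3.5}$$
Since $\psi(0)\le\gamma$, we obtain $2(1-A_1)\le\|f'\|^2+3\gamma$. $\square$

## 4 The Optimal Number of Steps

We measure the size of a spectrum by
$$M(g)=\max\Big\{1,\Big(\int_0^1\sigma\,|\log\sigma|^4\,dz\Big)^{1/4}\Big\}.$$
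This is finite whenever $\sigma\in L^p$ for some $p>1$. It is at most $2+\log\sup\sigma$ for bounded spectra.

For an interval $I$, let $\operatorname{gap}(I)$ be the largest distance on $I$ between $g$ and its chord over $I$. We also fix
$$f_0(v)=\min\{v,1-v\}^{5/8},$$
which belongs to $\mathscr F$ and has $\|f_0'\|^2<3$.

### 4.1 The Minimax Order

We begin by constructing the breakpoints. Linear interpolation of $g$ corresponds to averaging $\sigma$ over each cell.

**Lemma 4.1.** Let $g\in\mathscr G$, $M(g)\le M\le\infty$ and $0<\eta\le1/2$. There is a partition of $[0,1]$ into at most $C\min\{\sqrt{M/\eta},1/\eta\}$ cells whose linear interpolant $h$ satisfies
$$0\le g-h\le\eta\,f_0\circ g+\eta^3.$$

**Proof.** Suppose that $g$ increases by $D$ on a cell $I$, and that $a\le g'\le b$ in its interior. Measured from the left endpoint, the chord rises at least $a/b$ times as much as $g$. Hence
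$$\operatorname{gap}(I)\le D(1-a/b)\le D\min\{1,\log(b/a)\}.\tag{4.1}$$

Let $k_0=\lceil3\log_2(1/\eta)\rceil$. Take $\{g\le2^{-k_0}\}$ and $\{1-g\le2^{-k_0}\}$ as the end cells. Their gaps are at most $\eta^3$. The rest of $[0,1]$ is covered by the *blocks of level* $k=2,\dots,k_0$, namely
$$\{2^{-k}\le g\le2^{1-k}\}\quad\text{and}\quad\{2^{-k}\le1-g\le2^{1-k}\}.$$
On such a block, $g$ increases by $2^{-k}$ and $f_0\circ g\ge2^{-5k/8}$. It suffices to make all its gaps at most $\eta2^{-5k/8}$.

One way is to cut the block into $\lceil2^{-3k/8}/\eta\rceil$ cells with equal increments of $g$. This uses at most $C/\eta$ cells in total.

For the second way, let $M<\infty$. Since $g'$ is monotone, integration over $[0,u]$ when $g'(u)\ge1$, and over $[u,1]$ otherwise, gives
$$\min\{g(u),1-g(u)\}\,|\log g'(u)|^4\le M^4.$$
Thus $|\log g'|\le M2^{k/4}$ on a block of level $k$. Cut the block into $n$ cells with equal increments of $g$. Add at most $n-1$ further cuts, so that $\log g'$ varies by at most $2M2^{k/4}/n$ inside each cell. By (4.1), the gaps are at most $2M2^{-3k/4}/n^2$. We may therefore take
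$$n=\big\lceil\sqrt{2M/\eta}\;2^{-k/16}\big\rceil.\tag{4.2}$$
Summing over $k$ gives at most $C\sqrt{M/\eta}$ cells. $\square$

The next theorem shows that this construction is optimal in all three parameters.

**Theorem 4.1.** Let $T\ge1$, $0<\varepsilon\le1/2$ and $1\le M\le\infty$. Let $J^*$ be the least $J$ such that $\mathcal E_{T,J}(g)\le\varepsilon$ for all $g\in\mathscr G$ with $M(g)\le M$. Then
$$c\,\min\Big\{\sqrt{\frac M\varepsilon}\,T^{1/4},\frac{\sqrt T}\varepsilon\Big\}\le J^*\le C\,\min\Big\{\sqrt{\frac M\varepsilon}\,T^{1/4},\frac{\sqrt T}\varepsilon\Big\}.$$
For DR-MARSRM with $M(g_{t,s})\le M$, the number of steps on the right suffices for each stage and preference state.

**Proof.** Apply Lemma 4.1 with $\eta=\varepsilon/(3\sqrt T)$. By Proposition 3.1, the error is at most $\sqrt{T(3\eta^2+3\eta^3)}\le\varepsilon$. This proves both upper bounds.

For the lower bound, write $J=J^*$ and $m=\min\{M,J\}$. Consider
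$$g(u)=\frac1m\log\big(1+(e^m-1)u\big).\tag{4.3}$$
Since $\log g'=\log\frac{e^m-1}m-mg\in[-m,m]$, we have $M(g)\le M$.

Let $h_t\in\mathscr G_J$. It is linear on some interval over which $g$ increases by exactly $1/J$. As $e^{mg}$ is affine, the distance between $g$ and its chord at the midpoint of that interval is
$$\frac1m\log\cosh\frac m{2J}\ge\frac m{12J^2}.$$
Hence $\max|h_t-g|\ge\delta:=m/(24J^2)$.

It follows that one of the two non-negative concave functions $\phi_t^\pm(v)-v$ has maximum at least $\delta$. That function is at least $\delta\min\{v,1-v\}$ everywhere. The same sign occurs at $n=\lceil T/2\rceil$ or more stages. Theorem 3.1 and Lemma 3.1(i) now give
$$\varepsilon\ge\mathbb E(1-\Lambda)_+=\tfrac12\mathbb E|\Lambda-1|,\qquad\Lambda=\prod_{t\in[n]}(1+\delta e_t),$$
where the $e_t$ are independent symmetric signs.

Put $y=\delta\sqrt n$. Since $1/2\le\mathbb E\sqrt\Lambda\le(1-\delta^2/8)^n$, we have $y^2<6$. Let $S=n^{-1/2}\sum_te_t$. Then
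$$\mathbb E[(\Lambda-1)S]=y,\qquad\mathbb ES^4\le3,\qquad\mathbb E(\Lambda-1)^2\le y^2e^6.$$
Hölder's inequality gives
$$y^2\le\mathbb E|\Lambda-1|\,\big(\mathbb E(\Lambda-1)^2\big)^{1/2}\big(\mathbb ES^4\big)^{1/2}\le C\varepsilon y.$$
Thus $\min\{M/J^2,1/J\}\le C\varepsilon/\sqrt T$, which is the lower bound. $\square$

### 4.2 The Exact Constant for a Fixed Spectrum

We now fix $g\in\mathscr G$ with $M(g)<\infty$. Its second derivative $g''(u)=-\sigma'(1-u)$ exists almost everywhere. With the convention $0/0=0$, define
$$N(f)=\int_0^1\sqrt{\frac{|g''(u)|}{f(g(u))}}\,du,\qquad\kappa(g)=\frac1{32}\inf_{f\in\mathscr F}\|f'\|\,N(f)^2.$$
Here $f$ is a profile of tolerances. The factor $N(f)$ counts the steps needed to meet it, and $\|f'\|$ measures how the errors accumulate.

The constant satisfies
$$\frac1{16}\Big(\int_0^1\sqrt{\sigma'}\,dz\Big)^2\le\kappa(g)\le CM(g).\tag{4.4}$$
The first inequality follows from $\max f\le\|f'\|/2$. For the second, on a block of level $k$ we have
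$$\int\sqrt{|g''|}\le\Big(\int\frac{|g''|}{g'}\int g'\Big)^{1/2}\le\big(2M(g)2^{-3k/4}\big)^{1/2}.$$
Summing over all $k\ge2$ gives $N(f_0)^2\le CM(g)$.

In particular, $\kappa(g)>0$ if and only if $\sigma'>0$ on a set of positive measure. This holds for the ARSRM of a CVaR whose level has a density $p$, since then $\sigma'(z)=p(z)/(1-z)$.

We will use the second-order Taylor expansion of $g$, which is valid at almost every $u$. At such a point,
$$\operatorname{gap}(I)=\big(|g''(u)|/8+o(1)\big)|I|^2\quad\text{as }|I|\to0\text{ with }u\in I.\tag{4.5}$$
The distance between $g$ and the chord at the midpoint of $I$ has the same expansion. The next two lemmas give the count of steps from above and from below.

**Lemma 4.2.** Let $f\in\mathscr F$ satisfy $f\ge\theta f_0$ for some $\theta\in(0,1]$, and let $\delta>0$. For all sufficiently small $\eta>0$, there is $h\in\mathscr G$ with at most $(N(f)/4+\delta)\eta^{-1/2}$ linear pieces such that
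$$|h-g|\le\eta\,f\circ g+\eta^3.$$

**Proof.** Let $[a,b]=\{2^{-k_1}\le g\le1-2^{-k_1}\}$. Outside $[a,b]$, use the second partition in the proof of Lemma 4.1, with $\theta\eta$ in place of $\eta$. By (4.2), we can fix $k_1$ so large that there are at most $\delta\eta^{-1/2}/2$ outer cells for small $\eta$.

On $[a,b]$, the function $w=f\circ g$ is continuous and positive, and $g'$ is bounded. Starting from $a$, extend each cell $I$ until
$$\operatorname{gap}(I)=2\eta\min_Iw,\tag{4.6}$$
or until $b$ is reached. Call a cell complete if (4.6) holds. The gap of a cell is at most its length times the decrease of $g'$ inside it. Hence the procedure terminates, and the sum of $\eta/|I|$ over complete cells is bounded uniformly in $\eta$.

Let $n_\eta=\sqrt\eta/|I|$ on each complete cell $I$, and $n_\eta=0$ elsewhere. The preceding bound says that $n_\eta$ is bounded in $L^2$, so it is uniformly integrable. For almost every $u\in[a,b]$,
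$$\limsup_{\eta\to0}n_\eta(u)\le\tfrac14\sqrt{|g''(u)|/w(u)}.$$
Indeed, this follows from (4.5) and (4.6) along sequences on which the cell of $u$ shrinks. Along sequences on which its length stays away from zero, $n_\eta(u)\to0$. The integral of $n_\eta$ is $\sqrt\eta$ times the number of complete cells. Thus there are at most $(N(f)/4+o(1))\eta^{-1/2}$ inner cells.

Extend each chord to $[0,1]$, and raise each inner chord by half of its gap. Let $h$ be the minimum of all these lines. By concavity, each line lies above $g$ outside its own cell. Hence $h$ equals the chord on each outer cell. On each inner cell, $|h-g|\le\operatorname{gap}(I)/2\le\eta w$. Finally, $h$ is concave and non-decreasing, with $h(0)=0$ and $h(1)=1$. $\square$

**Lemma 4.3.** Let $0<\lambda<2\kappa(g)$. There is $B<\infty$ with the following property. For every $J\ge B$ and $h\in\mathscr G_J$, there are concave $B$-Lipschitz functions $b^+$ and $b^-$, vanishing at $0$ and $1$, such that
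$$v+\frac{b^+(v)}{J^2}\le\phi_{g,h}(v),\qquad v+\frac{b^-(v)}{J^2}\le\phi_{\bar g,\bar h}(v),\qquad\|(b^+)'\|^2+\|(b^-)'\|^2\ge2\lambda^2.$$

**Proof.** Suppose not. For each $n$, choose $J_n\ge n$ and $h_n\in\mathscr G_{J_n}$ for which there is no such pair with $B=n$. Put
$$F_n^+(v)=J_n^2\big(\phi_{g,h_n}(v)-v\big),\qquad F_n^-(1-v)=J_n^2\big(\phi_{\bar g,\bar h_n}(v)-v\big).$$
These functions are concave and non-negative, and
$$-F_n^-\circ g\le J_n^2(h_n-g)\le F_n^+\circ g.\tag{4.7}$$

If $F_n^+(1/2)$ or $F_n^-(1/2)$ were at least $\lambda$ for some $n\ge2\lambda$, then $2\lambda\min\{v,1-v\}$ and $0$ would form a suitable pair. Hence $F_n^\pm\le2\lambda$ for large $n$, and $h_n\to g$ uniformly. Pass to a subsequence along which $F_n^\pm$ converges locally uniformly on $(0,1)$ to a concave function $F^\pm$. Extend $F^\pm$ continuously to $[0,1]$, and let $F=(F^++F^-)/2$.

We first show that $N(F)\le4$. Let $u\in(0,1)$ be a point where (4.5) holds and $g''(u)<0$, so that $0<g(u)<1$. Let $I_n(u)$ be the interval of linearity of $h_n$ containing $u$. Its length tends to zero, since otherwise $g$ would be affine on a non-degenerate interval containing $u$. Applying (4.7) at the endpoints and the midpoint of $I_n(u)$ gives
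$$\big(|g''(u)|/8+o(1)\big)J_n^2|I_n(u)|^2\le2F(g(u))+o(1).$$
Since $\int_0^1|I_n(u)|^{-1}du\le J_n$, Fatou's lemma yields $N(F)\le4$. As $\kappa(g)>0$, this also shows that $F\not\equiv0$.

We next show that $F\in\mathscr F$ and $\|F'\|\le\lambda$. For $0<\delta<1/2$, let $G_\delta^\pm$ agree with $F^\pm$ on $[\delta,1-\delta]$, vanish at $0$ and $1$, and be linear on the two remaining intervals. These functions are concave and Lipschitz. Each $F^\pm$ is either identically zero or positive on $(0,1)$. Locally uniform convergence and concavity therefore give $(1-\delta)G_\delta^\pm\le F_n^\pm$ for large $n$. By the choice of $h_n$,
$$(1-\delta)^2\big(\|(G_\delta^+)'\|^2+\|(G_\delta^-)'\|^2\big)<2\lambda^2.$$
The end intervals contribute $F^\pm(\delta)^2/\delta$ and $F^\pm(1-\delta)^2/\delta$ to the squared norms. Letting $\delta\to0$ shows that $F^\pm$ vanishes at both endpoints, and that $\|(F^+)'\|^2+\|(F^-)'\|^2\le2\lambda^2$.

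Thus $F\in\mathscr F$ and $\|F'\|\le\lambda$. It follows that $\kappa(g)\le16\lambda/32=\lambda/2$, a contradiction. $\square$

We can now describe the whole transition from accurate to useless approximations.

**Theorem 4.2.** Let $g\in\mathscr G$ with $M(g)<\infty$. If $T,J\to\infty$ and $\sqrt T/J^2\to x\in(0,\infty)$, then
$$\mathcal E_{T,J}(g)\longrightarrow2\Phi\big(\kappa(g)\,x\big)-1.$$
Consequently, for $0<\varepsilon<1$, the least $J$ with $\mathcal E_{T,J}(g)\le\varepsilon$ equals
$$\Bigg(\sqrt{\frac{\kappa(g)}{\Phi^{-1}\big((1+\varepsilon)/2\big)}}+o(1)\Bigg)T^{1/4}\quad\text{as }T\to\infty.$$

**Proof.** If $W$ is normal with mean $-\nu^2/2$ and variance $\nu^2$, then $\mathbb E(1-e^W)_+=2\Phi(\nu/2)-1$. The function $(1-e^w)_+$ is bounded and continuous. For both bounds, it therefore suffices to find the limiting distribution of $\log\Lambda$.

*Upper bound.* Take $f$ and $\delta$ as in Lemma 4.2, and let $\eta=(N(f)/4+\delta)^2/J^2$. Use the resulting $h\in\mathscr G_J$ at every stage. By the proof of Proposition 3.1, it suffices to bound $\Delta(\psi,\dots,\psi)$ for
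$$\psi(v)=\min\{1,v+\eta f(v)+\eta^3\}.$$
The argument for $f(1-\cdot)$ is identical.

By (3.5), the set $\{\psi=1\}$ has length $d\le\eta^2\int_{1-d}^1f'^2+2\eta^3$. Thus $d\to0$, and then $d=o(\eta^2)=o(1/T)$. With probability tending to one, no $U_t$ lies in this set. Also $\max_t\eta|f'(U_t)|\to0$ in probability, because $f'\in L^2$. Hence
$$\log\Lambda=\eta\sum_tf'(U_t)-\frac{\eta^2}2\sum_tf'(U_t)^2+o_P(1).$$
Since $\int_0^1f'=0$, the central limit theorem and the law of large numbers give the limit $W$ with
$$\nu=x\,\|f'\|\,(N(f)/4+\delta)^2.$$

Any $f\in\mathscr F$ may be replaced with $f+\theta f_0$. This does not increase $N(f)$, and it increases $\|f'\|$ by at most $2\theta$. Letting $\delta,\theta\to0$ and minimizing over $f$ proves the upper bound.

*Lower bound.* We may assume that $\kappa(g)>0$. Fix $0<\lambda<2\kappa(g)$, and let $h_1,\dots,h_T\in\mathscr G_J$ be arbitrary. Apply Lemma 4.3 at each stage. For one of the two signs, the resulting functions $b_t$ satisfy $\sum_t\|b_t'\|^2\ge T\lambda^2$. Scale them down by a common factor to obtain equality. By Theorem 3.1 and Lemma 3.1(i),
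$$\mathcal E\big((g,\dots,g),\mathbf h\big)\ge\mathbb E(1-\Lambda)_+,\qquad\Lambda=\prod_t\big(1+J^{-2}b_t'(U_t)\big).$$

The variables $J^{-2}b_t'(U_t)$ are independent, centred and bounded by $B/J^2$. Their variances sum to $T\lambda^2/J^4\to\lambda^2x^2$, and the sum of their squares has the same limit in probability. By Lindeberg's theorem, $\log\Lambda$ converges to $W$ with $\nu=\lambda x$. This holds for every sequence of choices of $\mathbf h$. Letting $\lambda\to2\kappa(g)$ proves the lower bound.

The last assertion follows because $\mathcal E_{T,J}(g)$ is non-increasing in $J$. $\square$

## 5 Applications to Specific Grids and Spectra

### 5.1 Chebyshev and Uniform Grids

The breakpoints in Section 4 depend on the spectrum. In DR-MARSRM it is convenient for all preference states to share the same CVaR levels. The next proposition shows that this is possible at the same order for regular spectra.

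**Proposition 5.1.** Suppose that all spectra $\sigma_{t,s}$ are $L$-Lipschitz and bounded below by $\underline\sigma>0$. Replace each spectrum by its averages over the cells of a grid $0=z_0<\dots<z_J=1$.

(i) If $z_j=\sin^2\frac{\pi j}{2J}$, the error in MARSRM and DR-MARSRM is at most $\dfrac{L\sqrt T}{\underline\sigma\,J^2}$.

(ii) If $z_j=j/J$, it is at most $\dfrac{L\sqrt T}{\underline\sigma\,J^{3/2}}$.

(iii) For the spectrum $\sigma(z)=\frac12+z$ and the grid $z_j=j/J$, we have $\mathcal E\ge1-\exp(-cT/J^3)$. This remains true for any other choice of step heights at each stage.

**Proof.** Both grids are symmetric under $z\mapsto1-z$. On a cell $[a,b]$, the interpolant $h$ of $g=g_{t,s}$ satisfies
$$0\le g(u)-h(u)\le\tfrac L2(u-a)(b-u).$$
Also $g(u)\ge u$ and $1-g(u)\ge\underline\sigma(1-u)$, with $\underline\sigma\le1$.

(i) By the Cauchy–Schwarz inequality,
$$1-\frac{(u-a)(b-u)}{u(1-u)}=\frac{ab}u+\frac{(1-a)(1-b)}{1-u}\ge\Big(\sqrt{ab}+\sqrt{(1-a)(1-b)}\Big)^2=\cos^2\frac\pi{2J}.$$
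Thus (3.4) holds with $\gamma=0$ and $f(v)=\frac{\pi^2L}{8\underline\sigma J^2}v(1-v)$. Proposition 3.1 gives the claim, since $\pi^2/(8\sqrt3)<1$.

(ii) Here $(u-a)(b-u)\le J^{-1}\min\{u,1-u,1/J\}$. Apply Proposition 3.1 with $\gamma=0$ and $f(v)=\frac L{2\underline\sigma J}\min\{v,1-v,1/J\}$.

(iii) We have $g(u)=\frac32u-\frac12u^2$, so $g(\frac1{2J})-\frac12g(\frac1J)=\frac1{8J^2}$. Each $h_t$ is linear on $[0,1/J]$. Hence, at $u=\frac1{2J}$ or $u=\frac1J$, the values $p=g(u)$ and $q=h_t(u)$ satisfy
$$p\le\frac3{2J},\qquad|p-q|\ge\frac1{12J^2}.$$
It follows that $(\sqrt p-\sqrt q)^2\ge c/J^3$.

If $q>p$, then $\phi_t^+$ dominates the piecewise linear envelope through $(0,0)$, $(p,q)$ and $(1,1)$. If $q<p$, the same holds for $\phi_t^-$ with the point $(1-p,1-q)$. In either case this envelope $\psi$ has
$$\int_0^1\sqrt{\psi'}=\sqrt{pq}+\sqrt{(1-p)(1-q)}\le1-\tfrac12(\sqrt p-\sqrt q)^2.$$
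One of the two cases occurs at half of the stages or more. Theorem 3.1 and Lemma 3.1 complete the proof. $\square$

As an illustration, take $\sigma(z)=\frac12+z$, $T=100$ and accuracy $0.01$. The bound $LT/J$ asks for $10{,}000$ steps. By part (i), $45$ steps suffice.

### 5.2 A Constant in Closed Form

For the logarithmic distortion (4.3), the variational problem can be solved explicitly.

**Proposition 5.2.** For $m>0$ and $g$ as in (4.3), we have $\kappa(g)=\dfrac{\pi m}{12\sqrt3}$.

**Proof.** Since $g''=-m(g')^2$, we have $N(f)=\sqrt m\int_0^1f^{-1/2}$. Define $f_*\in\mathscr F$ parametrically by
$$v=\frac8{3\pi}\int_0^\theta\sin^4r\,dr,\qquad f_*(v)=\sin^4\theta,\qquad0\le\theta\le\pi.$$
Direct computation gives
$$f_*'=\frac{3\pi}2\cot\theta,\qquad-f_*''=\frac{9\pi^2}{16}f_*^{-3/2},\qquad\|f_*'\|^2=\frac{3\pi^2}4,\qquad\int_0^1f_*^{-1/2}=\frac43.$$
For $f\in\mathscr F$, Hölder's inequality and integration by parts give
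$$\Big(\frac43\Big)^3\le\Big(\int_0^1f^{-1/2}\Big)^2\int_0^1ff_*^{-3/2}\le\Big(\int_0^1f^{-1/2}\Big)^2\frac{16}{9\pi^2}\,\|f'\|\,\|f_*'\|.$$
The boundary terms vanish because $f=O(v^{1/2})$ and $f_*'=O(v^{-1/5})$ at $0$, and similarly at $1$. Both inequalities are equalities for $f=f_*$. Hence
$$\kappa(g)=\frac m{32}\cdot\frac{\sqrt3\,\pi}2\cdot\frac{16}9=\frac{\pi m}{12\sqrt3}.\qquad\square$$

## 6 Concluding Remarks

The worst-case error caused by changing the spectra in a multistage model is a total variation distance between product distributions. With well-placed breakpoints, it grows as the square root of the horizon and decreases as the square of the number of steps. For a fixed spectrum with $M(g)<\infty$ and a non-zero absolutely continuous part, the number of CVaRs needed per stage is asymptotic to a constant times $T^{1/4}$.

Two questions remain open. First, for DR-MARSRM we have proved upper bounds, whose minimax order is sharp because an ambiguity set may be a singleton. We have no exact formula for a prescribed moment-based ambiguity set. Second, our lower bounds take the worst case over costs, and the linear programs in Theorem 3.1 can have a large last stage. Structured problems, such as asset allocation with transaction costs, may need fewer steps.
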